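# A KRAFT INEQUALITY FOR UNIVERSAL PORTFOLIOS WITH SWITCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The switching portfolio of Kozat and Singer mixes restarted copies of Cover's portfolio under a weighting of the transition paths. For a fixed number of stocks, we prove a converse to this construction. Given any sequential portfolio and any duration $n$, some weighting does as well on every path simultaneously, up to $O(k+1)$ in the regret on paths with $k$ transitions. No spacing between transitions is assumed. A single weighting serves all durations for which the last segment is a longest one. As a consequence, not knowing $n$ costs an extra $\ln\ln n$ for infinitely many $n$, already with one transition, and a series test describes the attainable extra terms. We also prove that the linear transition diagram must pay such a term once per segment, whatever price-independent transition probabilities it uses.

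**Index Terms—** Universal portfolios, switching, lower bounds, change points, universal coding

## 1. INTRODUCTION

We consider sequential investment in a fixed number $m\ge2$ of stocks, and write $d=m-1$. On day $t$ the investor chooses a portfolio $\hat b[t]$ in the simplex, as a measurable function of the past. The market then reveals a nonzero price relative vector $x[t]\in R_+^m$. The wealth after $n$ days is $\hat W(x^n)=\prod_{t\le n}\hat b^\top[t]x[t]$.

A transition path $T=(t_1,\dots,t_k)$, with $1=t_0<t_1<\dots<t_{k+1}=n+1$, cuts the days into segments $[t_{i-1},t_i)$ of lengths $n_i=t_i-t_{i-1}$. Let $W^*(x^n\mid T)$ be the wealth obtained by using the best constant rebalanced portfolio in each segment. We study the regret of each path separately:
$$R(T,n)=\sup_{x^n}\ln\frac{W^*(x^n\mid T)}{\hat W(x^n)} .$$

Let $\tilde W(x^n\mid T)$ be the wealth of Cover's portfolio with the Dirichlet$(\frac12,\dots,\frac12)$ prior, restarted at each transition. On $\ell$ days, Cover's portfolio is within a factor $2(\ell+1)^{d/2}$ of the best constant rebalanced portfolio [2]. Kozat and Singer [1] choose a *weighting*, that is, a probability distribution $P$ on paths, and realize the wealth $\sum_TP(T)\tilde W(x^n\mid T)$. Transitions after day $n$ are ignored. Keeping one term of this sum gives
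$$R(T,n)\le\Lambda(T,n)+\ln\frac1{P(T)}+O(k+1),\qquad \Lambda(T,n)=\frac d2\sum_{i=1}^{k+1}\ln n_i. \tag{1}$$
The first term is the parameter regret and the second is the transition path regret.

Since the weights sum to one, this method can favor some paths only at the expense of others. We ask whether that constraint belongs to the method or to the problem. A different algorithm could detect changes from the prices, reuse earlier segments, or serve many similar paths with one bet. We show that no such device gains more than a constant per segment: every sequential portfolio satisfies the reverse of (1) for some weighting.

The closest earlier lower bounds come from source coding. Merhav [3] obtained the first-order cost of a fixed number of transitions for almost every path, and Shamir and Costello [4] allowed the number of transitions to grow. These results have exceptional sets of paths and error terms proportional to the main term, so they do not determine which path-dependent guarantees are compatible. Recent lower bounds concern the minimax order of the regret, for squared loss [5] and for portfolios under path-length budgets [6].

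Two other results are close in spirit. Feder and Merhav [7] justify two-stage mixtures over model classes that can be distinguished from the data. Transition paths cannot be distinguished reliably, and this is the main difficulty below. Adamskiy et al. [8] characterize the attainable worst-case interval regrets for finitely many experts, where there are no parameters to learn. Our matching upper bounds use standard weightings [9]–[12]. The new results are the lower bounds.

Section 2 states three theorems. Section 3 proves them and gives the portfolios that attain the bounds.

## 2. LOWER BOUNDS

Our converse does not need extreme markets. Fix any law $\nu$ on a bounded set of nonzero price relative vectors such that $E_\nu x=\mathbf 1$ and $M=E_\nu xx^\top$ is invertible. An example is the uniform law on the vectors $(1-\delta)\mathbf 1+\delta m e_j$, $j=1,\dots,m$. For $\delta=1$ this is a horse race, and for small $\delta>0$ all price moves are small.

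For a portfolio $b$, the formula $\nu_b(dx)=b^\top x\,\nu(dx)$ defines a law under which $b$ is log-optimal. Given $T$, draw $b_1,\dots,b_{k+1}$ independently from the Dirichlet prior. Then draw the days independently, with law $\nu_{b_i}$ in segment $i$. We write $\Pr_T$ and $E_T$ for this market.

Call $(T,n)$ *settled* if no segment is longer than the last. This holds, for example, whenever $n\ge2t_k$. Throughout, $C$ denotes constants that depend only on $m$ and $\nu$ and may change from line to line.

**Theorem 1:** *Consider any sequential portfolio.*

*(a) For every $n$ there is a weighting $P$ of the paths of duration $n$ such that, for every path $T$, with any number $k$ of transitions, and every $u\ge0$,*
$$\Pr\nolimits_T\Big\{\hat W(x^n)\ge e^{C(k+1+u)}\,P(T)\,\tilde W(x^n\mid T)\Big\}\le e^{-u} \tag{2}$$
*and*
$$R(T,n)\ \ge\ E_T\ln\frac{W^*(x^n\mid T)}{\hat W(x^n)}\ \ge\ \Lambda(T,n)+\ln\frac1{P(T)}-C(k+1). \tag{3}$$

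*(b) There is one weighting $P$ of all finite paths for which (2) and (3) hold at every settled pair $(T,n)$.*

By (1) and (3), whatever an algorithm guarantees on average in these random markets, a mixture guarantees on all individual sequences, up to $O(k+1)$. For instance, suppose that $n$ is known and side information confines the path to an arbitrary nonempty family $\mathcal F$ of paths with at most $k$ transitions. Then
$$\inf_{\hat b}\ \max_{T\in\mathcal F}\ \big[R(T,n)-\Lambda(T,n)\big]=\ln|\mathcal F|+O(k+1),$$
however closely the paths of $\mathcal F$ resemble each other.

Part (b) needs some restriction on the last segment. In a horse race with $T=(n)$, Cover's portfolio without restarts earns at least $\tilde W(x^n\mid T)$ with probability at least $1/m$. So (2) would force the weights of all these paths to be bounded away from zero.

For the next two theorems, let $R_k(n)$ be the maximum of $R(T,n)$ over paths with $k$ transitions, and put
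$$L=\frac n{k+1},\qquad B(k,n)=\Big(\frac{(k+1)d}2+k\Big)\ln L .$$
Let $f:[1,\infty)\to[0,\infty)$ be nondecreasing. Constants in $O(\cdot)$ may now depend on $f$ and on the portfolio. The relevant condition is
$$\sum_{j\ge0}e^{-f(2^j)}<\infty . \tag{4}$$
It fails for $f(L)=\ln\ln(L+e)$ and holds for $1+\epsilon$ times this function, for any $\epsilon>0$.

**Theorem 2:** *A sequential portfolio satisfying*
$$R_k(n)\le B(k,n)+f(L)+O(k+1)\quad\text{for all }0\le k<n \tag{5}$$
*exists if and only if (4) holds. If (4) fails, then for every sequential portfolio and every fixed $k\ge1$,*
$$\limsup_{n\to\infty}\Big[R_k(n)-\Big(\frac{(k+1)d}2+k\Big)\ln n-f(n)\Big]=\infty. \tag{6}$$

The introduction and conclusion of [1] state the regret $(k+1)d\ln(n)/2+k\ln n+O(k+1)$ without knowledge of $n$. By (6) with $f=0$, no portfolio attains it. The formal theorem of [1] has additional terms and is not contradicted.

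The algorithms of [1] run on the linear transition diagram of Willems [9], whose state is the day of the latest restart. If that day is $s$, a restart occurs on day $t>s$ with probability $P_{tr}(s,t)$. We call the resulting mixture a *linear-diagram portfolio*. The numbers $P_{tr}(s,t)\in[0,1]$ are arbitrary, but do not depend on the prices.

**Theorem 3:** *(a) Let $n\ge64$. For every linear-diagram portfolio, even one designed for this $n$, there is a $k\ge\sqrt n/4$ with*
$$R_k(n)\ge B(k,n)+k\ln\ln n-Ck .$$
*(b) Suppose that $f$ is also concave. A linear-diagram portfolio satisfying*
$$R_k(n)\le B(k,n)+(k+1)f(L)+O(k+1)\quad\text{for all }0\le k<n \tag{7}$$
*exists if and only if (4) holds.*

Thus the term of order $(k+1)\epsilon\ln(n/k)$ in [1] can be made doubly logarithmic in $n/k$, but the diagram must still pay it on every segment. An unrestricted portfolio pays it only once. Theorem 3 concerns the wealth of the whole mixture, including all the paths discarded in (1).

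## 3. PROOFS AND IMPLEMENTATION

The proof of Theorem 1 rests on the following lemma. By Jensen's inequality, it implies that the prices and $O(k+1)$ further bits, on average, determine all the transition times exactly.

**Lemma 1:** *Let $\mathcal A$ be a finite set of paths, each assigned one duration $n(T)$. Suppose that the durations are all equal, or that all pairs $(T,n(T))$ are settled. Then there are functions $q_T\ge0$, with $q_T$ depending only on $x^{n(T)}$, such that $\sum_{T\in\mathcal A}q_T\le1$ on every sequence from the support of $\nu$, and*
$$E_T\,q_T^{-\sigma}\le C^{k+1}\quad\text{for all }T\in\mathcal A,\qquad \sigma=1/864 .$$

**Proof of Lemma 1:** The vector $z=M^{-1}x$ has mean $b$ under $\nu_b$, and its coordinates are bounded in absolute value by a constant $A$. Put $Y_t=(z_1[t]+A)/(2A)\in[0,1]$. Given the $b_i$, the $Y_t$ are independent, with mean $p_i=(b_{i,1}+A)/(2A)$ in segment $i$. Since $b_{i,1}$ has the Beta$(\frac12,\frac d2)$ law, $\Pr\{|p_i-a|\le\eta\}\le C\sqrt\eta$ for all $a$ and all $\eta>0$. Hence
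$$\sup_aE|p_i-a|^{-1/4}\le C. \tag{8}$$

*Step 1: construction.* Two segments of a path *see each other* if every segment between them is shorter than both. Adjacent segments always do. This is the horizontal visibility graph [13] of the segment lengths. We will require segments that see each other to have different estimated means. This stops a false path from cheaply inserting a short segment into a long homogeneous stretch.

A *labeling* of $T$ gives each segment a positive integer $r_i$ and a level $a_i\in\{0,1/r_i,\dots,1\}$, subject to
$$|a_i-a_j|\ge4/r_i+4/r_j\quad\text{whenever $i$ and $j$ see each other.} \tag{9}$$
Its weight is $\prod_i(r_i^{-27}/12)$. The labeling *fits* the data if, for each $i$, the average of $Y_t$ is within $2/r_i$ of $a_i$ on every prefix and suffix of segment $i$ of length at least $r_i^3$.

Let $F_T$ be the total weight of the labelings of $T$ that fit, and define
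$$N_n=\sum_{T'\in\mathcal A:\ n(T')\le n}F_{T'},\qquad q_T=\frac{F_T}{(1+N_{n(T)})^2}.$$
Then $q_T$ depends only on $x^{n(T)}$, and
$$\sum_Tq_T=\sum_n\frac{N_n-N_{n-1}}{(1+N_n)^2}\le\sum_n\Big(\frac1{1+N_{n-1}}-\frac1{1+N_n}\Big)\le1 .$$

*Step 2: the true path has large weight.* We work under $\Pr_T$. Call $r$ *bad* for segment $i$ if some prefix or suffix of length at least $r^3$ has average farther than $1/r$ from $p_i$. By Hoeffding's inequality, this has conditional probability at most
$$4\sum_{\ell\ge r^3}e^{-2\ell/r^2}\le6r^2e^{-2r}.$$
Let $\rho_i$ be the least positive integer exceeding every bad $r$. Given the $b_i$, the $\rho_i$ are independent and have means at most $C$.

Let $g_i$ be the minimum of $|p_i-p_j|$ over the segments $j$ that $i$ sees, with $g_1=1$ if $k=0$. Almost surely $0<g_i\le1$. Choose
$$r_i=\max(\rho_i,\lceil10/g_i\rceil)\le11\rho_i/g_i,$$
and choose $a_i$ within $1/r_i$ of $p_i$. If $i$ sees $j$, then $|p_i-p_j|\ge5/r_i+5/r_j$, so (9) holds. The labeling fits because no $r_i$ is bad. Since $27\cdot2\sigma=1/16$,
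$$E_TF_T^{-2\sigma}\le C^{k+1}E\prod_ig_i^{-1/16}\le C^{k+1}E\prod_{\{i,j\}}|p_i-p_j|^{-1/8},$$
where the last product is over pairs that see each other.

Order the segments by decreasing length, breaking ties arbitrarily. On each side, a segment sees at most one segment that precedes it in this order, because the nearest one blocks all others. Integrate out the independent $p_i$ in reverse order. Each integration involves at most two factors, so (8) and the Cauchy–Schwarz inequality give
$$E_TF_T^{-2\sigma}\le C^{k+1}. \tag{10}$$

*Step 3: the chance that a given path fits.* Condition on the $b_i$. Fix a labeled path $T'\in\mathcal A$ with $k'$ transitions and $n(T')\le n(T)$. A *cell* is a nonempty intersection of a segment of $T$ with a segment of $T'$. It inherits the label $(r,a)$ of the latter.

Consider a segment $I$ of $T$, with mean $p$, that contains at least two cells. Each of these cells is a prefix or suffix of its segment of $T'$. Call a cell *matched* if $|a-p|<4/r$.

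An unmatched cell of length $\ell$ meets the condition for fitting with probability at most $(r^3/\ell)^4$. This is trivial for $\ell<r^3$. Otherwise its average must deviate from $p$ by at least $2/r$, which has probability at most $2e^{-8\ell/r^2}\le(r^3/\ell)^4$.

For any $h$, list from left to right the cells of $I$ of length at least $h$. The cells between two consecutive entries are whole segments of $T'$ shorter than $h$. So the segments of these two entries see each other, and by (9) the entries are not both matched. The list therefore has at most one more matched than unmatched entry.

As this holds for every $h$, the $(v+1)$th longest matched cell is no longer than the $v$th longest unmatched cell. If $\ell_{\max}$ is the largest cell length in $I$, it follows that $\prod_{\rm matched}\ell\le\ell_{\max}\prod_{\rm unmatched}\ell$. Hence
$$\prod_{\rm unmatched}\ell^{-4}\ \le\ U_I:=\ell_{\max}^2\prod_{\text{cells of }I}\ell^{-2}.$$
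Put $U_I=1$ if $I$ has fewer than two cells.

Distinct cells are independent. Each segment of $T'$ supplies at most two of the cells considered, one prefix and one suffix. The labeling thus fits with probability at most $\prod_ir_i^{24}\prod_IU_I$. Since $\sum_r(r+1)r^{-3}<3$, summing over labelings gives
$$E_TF_{T'}\le4^{-k'}\prod_IU_I. \tag{11}$$

*Step 4: summing over paths.* A path $T'$ is determined by which of $t_1,\dots,t_k$ it contains and by its transitions inside each $I$. If $I$ has $j\ge1$ cells, it has $j-1$ such transitions, and we assign to it the factor $4^{-(j-1)}$ from (11).

Suppose first that the durations are equal, so that the cells cover $I$. They are determined by the position of a longest cell and the other $j-1$ lengths. The sum of $4^{-(j-1)}U_I$ over all divisions of $I$ is therefore at most
$$\sum_{j\ge1}j\Big(\frac14\sum_{\ell\ge1}\ell^{-2}\Big)^{j-1}\le4 .$$

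In the settled case, first fix the segment $I_0$ of $T$ that contains day $n(T')$. There are $k+1$ choices. Earlier segments are treated as above, and later ones have no cells. If $I_0$ has $j\ge2$ cells, its last cell is the whole last segment of $T'$, and so is a longest cell. Then $U_{I_0}$ is the product of $\ell^{-2}$ over the first $j-1$ cells. These lengths determine the transitions of $T'$ inside $I_0$. There is no sum over the last length, because $T'$ has only one duration. So $I_0$ also contributes at most 4.

In both cases,
$$E_TN_{n(T)}\le(k+1)\,2^k\,4^{k+1}. \tag{12}$$
Finally, $(E_Tq_T^{-\sigma})^2\le E_TF_T^{-2\sigma}\cdot E_T(1+N_{n(T)})^{4\sigma}$. Since $4\sigma\le1$, the lemma follows from (10) and (12). ∎

**Proof of Theorem 1:** Put
$$Z=\frac{\hat W(x^n)}{\tilde W(x^n\mid T)},\qquad\theta=\frac\sigma{1+\sigma},\qquad D(T,n)=(E_TZ^\theta)^{1/\theta}.$$
Take $\mathcal A$ as in Lemma 1 and $n=n(T)$. Under $\Pr_T$, the density of $x^n$ with respect to $\nu^n$ is exactly $\tilde W(x^n\mid T)$. Hölder's inequality gives
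$$D(T,n)\le E_T[Zq_T]\,\big(E_Tq_T^{-\sigma}\big)^{1/\sigma}\le C_1^{k+1}E_\nu\big[\hat W(x^n)q_T\big],$$
where $C_1$ depends only on $m$ and $\nu$, and $E_\nu$ refers to independent days with law $\nu$.

Under that law, $\hat W$ is a martingale with mean one. We may therefore replace $\hat W(x^n)$ on the right by the wealth at the largest duration in $\mathcal A$. Summing over $T$ and using $\sum_Tq_T\le1$ gives the Kraft inequality
$$\sum_{T\in\mathcal A}C_1^{-(k(T)+1)}D(T,n(T))\le1, \tag{13}$$
where $k(T)$ is the number of transitions of $T$.

For (a), apply (13) to all paths of duration $n$. For (b), take the supremum over settled durations separately for each $T\in\mathcal A$, and then let $\mathcal A$ increase to the set of all finite paths. In either case there is a strictly positive weighting $P$ such that
$$D(T,n)\le2C_1^{k+1}P(T)$$
for all the pairs concerned. Markov's inequality for $Z^\theta$ now gives (2), and Jensen's inequality gives
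$$E_T\ln Z\le\ln P(T)+C(k+1). \tag{14}$$

It remains to account for the parameter regret, by a standard entropy argument. The wealth $W^*$ is at least that of the generating portfolios $b_i$. Hence $E_T\ln(W^*/\tilde W)$ is at least the sum over $i$ of the mutual information between $b_i$ and the data in segment $i$.

The first $d$ coordinates of $b_i$ have finite differential entropy. The segment average of $z$ estimates each of them with mean square error at most $A^2/n_i$. By the Gaussian maximum entropy bound, their conditional entropy given the data is at most $\frac d2\ln(2\pi eA^2/n_i)$. Thus
$$E_T\ln(W^*/\tilde W)\ge\Lambda(T,n)-C(k+1).$$
Together with (14), this proves (3). ∎

**Proof of Theorem 2:** Fix $k\ge1$ and suppose that (6) is false. Let $P$ be the weighting from Theorem 1(b), and fix an integer $c$ with $2^c\ge k+1$. For $N=2^j$ and $n=2^cN$, consider the $(N/2)^k$ paths with $n_1,\dots,n_k\in(N/2,N]$.

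Each of these has $n_{k+1}\ge N$, so it is settled and $\Lambda(T,n)\ge\frac{(k+1)d}2\ln(N/2)$. For all large $j$, (3) gives
$$P(T)\ge c'N^{-k}e^{-f(2^{j+c})},$$
with $c'>0$ independent of $j$. Different values of $j$ give disjoint sets of paths, so $\sum_TP(T)=1$ implies (4). This proves (6) when (4) fails, and hence the necessity of (4) for (5).

Conversely, assume (4). We mix constant switching rates, as in [11], [12]. For $j\ge0$, let $b^{(j)}[t]$ be the linear-diagram portfolio with $P_{tr}\equiv\alpha_j=2^{-j-1}$, and let $W_j$ be its wealth. Use
$$\hat b[t]=\frac{\sum_je^{-f(2^j)}W_j(x^{t-1})\,b^{(j)}[t]}{\sum_je^{-f(2^j)}W_j(x^{t-1})}.$$
Its wealth is the average of the $W_j$ with weights proportional to $e^{-f(2^j)}$.

Choose $j$ with $2^j\le L<2^{j+1}$. Selecting this component costs at most $f(L)+O(1)$. Within it, a path with $k$ transitions costs
$$-\ln\big[\alpha_j^k(1-\alpha_j)^{n-1-k}\big]\le k\ln(2L)+2(k+1).$$
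Concavity gives $\Lambda(T,n)\le\frac{(k+1)d}2\ln L$, so (1) yields (5). ∎

**Proof of Theorem 3:** We show that the diagram has a bounded budget to divide among the possible scales of segment length. Its wealth is $E_S\tilde W(x^n\mid S)$, where $S\subset\{2,\dots,n\}$ is the random set of restart days. The successive restart days form a Markov chain.

*Step 1: test sequences.* Fix $n\ge64$ and a power of two $\lambda$ with $4\le\lambda\le\sqrt n$. Put $k=\lfloor n/(2\lambda)\rfloor-1$. Then $k\ge3$, $k\ge\sqrt n/4$ and $2\lambda\le L<4\lambda$.

Choose $t_1,\dots,t_k$ independently, with $t_i$ uniform on $\{2i\lambda+1,\dots,2i\lambda+\lambda\}$. All segment lengths then lie in $(\lambda,4\lambda)$. Let $x_T$ equal $e_1$ on odd segments and $e_2$ on even segments, so that $W^*(x_T\mid T)=1$.

On $\ell$ days of which $\ell_j$ equal $e_j$, Cover's portfolio earns
$$\frac{\Gamma(m/2)\prod_j\Gamma(\ell_j+1/2)}{\pi^{m/2}\,\Gamma(\ell+m/2)}.$$
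By Stirling's formula, this is within constant factors of $\ell^{-d/2}$ times the best constant rebalanced wealth. On a constant run it equals $K(\ell)=\prod_{v=0}^{\ell-1}\frac{v+1/2}{v+m/2}$. The factors increase with $v$, and the ratio of the first to the second is $(m+2)/(3m)\le2/3$. Hence
$$K(\ell)K(\ell')\le\tfrac23K(\ell+\ell')\qquad(\ell,\ell'\ge1). \tag{15}$$

*Step 2: the wealth of an arbitrary restart set.* Let $v_i=\min(\lambda/4,\operatorname{dist}(t_i,S))$. Consider a segment of $S$, of length $\ell$, which $j\ge1$ transitions of $T$ cut into constant runs of lengths $c_0,\dots,c_j$. Around each of these $t_i$, the segment contains $v_i$ days equal to $e_1$ and $v_i$ days equal to $e_2$. These sets of days are disjoint for different $i$. So no constant rebalanced portfolio earns more than $\prod4^{-v_i}$ on the segment.

All but one of the runs can be paired with the $j$ transitions so that the run paired with $t_i$ has length at most $16v_i$. For $j=1$, use the shorter run. For $j\ge2$, pair the two outer runs with the two outer transitions; every remaining transition has $v_i=\lambda/4$, so any run will do. Consequently $\ell\ge c_0\cdots c_j/\prod(16v_i)$, and Cover's wealth on this segment is at most
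$$C\,(c_0\cdots c_j)^{-d/2}\prod(16v_i)^{d/2}4^{-v_i}\le C^j\,K(c_0)\cdots K(c_j)\prod2^{-v_i}.$$

An uncut segment earns exactly $K(\ell)$, and $v_i=0$ if $t_i\in S$. Multiply over the segments of $S$, and use (15) to merge the runs within each segment of $T$. There are $|S\setminus T|\ge|S|-k$ merges, so
$$\hat W(x_T)\le C^k\lambda^{-(k+1)d/2}\;E_S\Big[(2/3)^{|S|}\prod_{i=1}^k2^{-v_i}\Big]. \tag{16}$$

*Step 3: the Markov property.* For the chain started with a restart on day $s$, and for $s<s'\le n$, define
$$G(s,s')=E\big[(2/3)^{|S\cap(s,s']|}\,1\{s'\in S\}\big].$$
Then $G\le1$ and $\sum_{s'}G(s,s')\le\sum_{j\ge1}(2/3)^j=2$.

If $v_i<\lambda/4$, let $s_i$ be the restart nearest to $t_i$, with ties broken to the left. Otherwise put $s_i=*$. For fixed $T$, the value of $s_i$ determines $v_i$, and the $s_i$ other than $*$ are strictly increasing. Set $G=1$ when either argument is $*$.

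By the Markov property, the expectation of $(2/3)^{|S|}$ on the event that $(s_1,\dots,s_k)$ takes a given value is at most $\prod_{i<k}G(s_i,s_{i+1})$. Also $\prod_i2^{-v_i}\le\prod_{i<k}2^{-(v_i+v_{i+1})/2}$. Summing each pair $(s_i,s_{i+1})$ separately only adds nonnegative terms. So the expectation in (16) is at most $\prod_{i<k}H_i$, where
$$H_i=C2^{-\lambda/8}+\sum_{\substack{|s-t_i|<\lambda/4\\|s'-t_{i+1}|<\lambda/4}}2^{-(|s-t_i|+|s'-t_{i+1}|)/2}\,G(s,s').$$
The first term covers the pairs containing $*$.

*Step 4: averaging over the path.* For fixed $s$, the mean of $2^{-|s-t_i|/2}$ over $t_i$ is at most $6/\lambda$. The possible values of $s$ in $H_i$ are disjoint for different $i$, and always $\lambda/2<s'-s<4\lambda$. Since the $t_i$ are independent and $n\le5(k-1)\lambda$,
$$\frac1{k-1}\sum_{i<k}EH_i\le\frac{C\varepsilon_\lambda}\lambda,\qquad \varepsilon_\lambda=\lambda2^{-\lambda/8}+\frac1n\sum_{\lambda/2<s'-s<4\lambda}G(s,s').$$
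The function $G$ does not depend on $\lambda$, and each pair $(s,s')$ is counted for at most three powers of two. Therefore
$$\sum_\lambda\varepsilon_\lambda\le C. \tag{17}$$

Now $R_k(n)\ge-E\ln\hat W(x_T)$. By (16) and Jensen's inequality,
$$R_k(n)\ge\frac{(k+1)d}2\ln\lambda+(k-1)\ln\frac\lambda{\varepsilon_\lambda}-Ck .$$
Since $\ln(\lambda/\varepsilon_\lambda)\le\lambda\le4k$ and $L<4\lambda$, this gives
$$R_k(n)\ge B(k,n)+k\ln(1/\varepsilon_\lambda)-Ck. \tag{18}$$

The number of admissible $\lambda$ is at least a constant times $\ln n$. By (17), one of them has $\varepsilon_\lambda\le C/\ln n$, which proves (a).

For (b), suppose that (7) holds. Concavity gives $f(4\lambda)=O(\lambda)=O(k)$. So (7) and (18) imply $\varepsilon_\lambda\ge c'e^{-f(4\lambda)}$, with $c'>0$ independent of $n$ and $\lambda$. Substituting in (17) and letting $n\to\infty$ gives (4).

Conversely, (4) implies $\sum_\ell e^{-f(\ell)}/\ell<\infty$. Following [9], [10], weight the paths through independent segment lengths. Let a length be infinite with probability $1/2$, and equal to $\ell$ with probability $w(\ell)$ proportional to $e^{-f(\ell)}/\ell$. The linear diagram implements this weighting with
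$$P_{tr}(s,t)=\frac{w(t-s)}{1-\sum_{\ell<t-s}w(\ell)} .$$
By concavity, the transition path regret is at most
$$\sum_{i\le k}\big(\ln n_i+f(n_i)\big)+O(k+1)\le k\ln L+(k+1)f(L)+O(k+1).$$
Then (1) yields (7). ∎

## 4. CONCLUSION

For a fixed number of stocks and a given duration, weighting the transition paths attains every achievable path-by-path regret guarantee, up to a constant per segment. For an unknown duration the same holds at all settled pairs. The series test (4) determines the extra regret caused by an unknown duration. A general weighting incurs this term once, while the linear transition diagram incurs it on every segment. We have not optimized the constants, which depend on the number of stocks and, in Theorem 1, on the market law.
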